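# Recovering time-dependent Ornstein–Uhlenbeck and Black–Scholes models from American options of a single maturity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether exact prices of American options with a single maturity reveal the future coefficients of the underlying process. Consider a time-dependent Ornstein–Uhlenbeck process with bounded measurable coefficients, slope and volatility bounded away from zero, and a positive constant discount rate. We prove that three puts with distinct strikes, observed together with the underlying for an arbitrarily short time before they are exercised, determine the slope, the pulling level, and the volatility up to maturity. For every model with continuous coefficients, two puts do not suffice. In the Black–Scholes model with a known positive interest rate, out-of-the-money puts and calls on intervals of strikes, quoted at one date, determine the term structures of the volatility and of a non-negative dividend yield. If the yield is known and at most the interest rate, any $n$ puts priced above their intrinsic value determine a volatility with $n$ steps at given dates, and $2n-1$ such puts also determine the dates.

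## 1 Introduction

A European option depends only on the law of the underlying asset at maturity. Time-dependent coefficients are therefore inferred by comparing maturities, as in the formula of Dupire (1994). A single maturity cannot tell whether the volatility will be high early or late in the life of the contract. An American option can be exercised at any date, so its price depends on the dynamics at every date. This paper asks whether that dependence can be inverted.

The question is prompted by the work of Azze, D'Auria, and García-Portugués (2022). They characterize the price and the exercise boundary of an American put on an Ornstein–Uhlenbeck (OU) process whose slope, pulling level, and volatility are functions of time. Carr and Itkin (2021) and Itkin and Muravey (2023) treat this model by integral transforms. The resulting exercise rule presupposes that the three functions are known until maturity. Moreover, the experiments of Azze et al. show that their effects overlap: a higher volatility moves the boundary much as a lower slope does. It is thus unclear whether option prices can separate them.

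Uniqueness results for American options are available in the perpetual, time-homogeneous case, where Alfonsi and Jourdain (2006) and Ekström and Hobson (2011) recover a level-dependent volatility. For finite maturities, Achdou, Indragoby, and Pironneau (2004) calibrate by least squares. Kruse and Strack (2019) recover a time-dependent transfer, but their data is the stopping boundary at all dates. We know of no earlier theorem that identifies time-dependent coefficients from American prices of one finite maturity.

We obtain four results. They concern exact prices and bounded coefficients, with the volatility and the OU slope bounded away from zero.

1. Under a positive constant discount rate, three unexercised puts of one maturity determine the whole OU model. It is enough to observe them along the path of the underlying for an arbitrarily short time (Theorem 1).
2. The number three is sharp. Given any such model with continuous coefficients and any two strikes, a family of other models, indexed by a free function, yields the same two prices until any prescribed date before maturity (Theorem 2).
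3. In the Black–Scholes model with a known positive interest rate, unexercised puts and calls of one maturity, on intervals of strikes and at one date, determine the volatility and the non-negative dividend yield as functions of time (Theorem 3).
4. If the yield is known and at most the interest rate, the put prices of two different volatilities meet, above intrinsic value, no more often than their accumulated variances cross (Theorem 4). Hence $n$ quotes determine a volatility with $n$ steps at given dates. For $n=1$ this is the uniqueness of the implied volatility.

The method is as follows. After a change of clock, the price solves the heat equation in the continuation set, and the payoff at each date is a tangent line to the price. Today's price determines this solution at all later dates, but it does not say which tangent is the payoff. Three strikes settle the matter. We show that the intercept of the tangent with a given slope is strictly convex in the strike, except at the true slope, where it is affine.

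Several ingredients have precedents. The first step is backward uniqueness for the heat equation on a half-line, which is known (Micu and Zuazua, 2001; Escauriaza, Seregin, and Šverák, 2004). Christensen and Fischer (2021) use the related identifiability of Gaussian mixtures to characterize the boundary of a known stopping problem. A duality between prices and tangent lines underlies the work of Ekström and Hobson (2011). Fitting a payoff underneath a given price function, as we do for Theorem 2, goes back to Jourdain and Martini (2001). Theorem 4 adapts Sturm's method of following the sign of a solution of a parabolic equation; see Angenent (1988) and, for free boundaries, Friedman and Jensen (1977).

Section 2 introduces the model and reduces it to a canonical stopping problem, whose properties are proved in Section 3. Section 4 identifies the OU model. Section 5 treats the Black–Scholes model and finite sets of prices, and Section 6 discusses the limits of the results.

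## 2 Formulation of the problem

Fix a maturity $T>0$. An *OU model* consists of a constant $\lambda>0$ and bounded Borel functions $\theta,\alpha,\sigma:[0,T]\to\mathbb R$ with $\inf\theta>0$ and $\inf\sigma>0$. Functions that agree almost everywhere are identified. Under the measure used for valuation, the underlying solves

$$dX_t=\theta(t)(\alpha(t)-X_t)\,dt+\sigma(t)\,dW_t,$$

where $W$ is a standard Brownian motion. The American put with strike $A\in\mathbb R$ has price

$$V_A(t,x)=\sup_{t\le\tau\le T}\mathbb E_{t,x}\big[e^{-\lambda(\tau-t)}(A-X_\tau)^+\big],$$

the supremum being over stopping times. Define

$$\varphi(t)=e^{-\int_0^t\theta},\qquad m(t)=\varphi(t)\int_0^t\frac{\theta\alpha}{\varphi},\qquad h(t)=\int_0^t\frac{\sigma^2}{\varphi^2},\qquad S=h(T).$$

Then $X_t=m(t)+\varphi(t)Y_{h(t)}$ for a Brownian motion $Y$. In the clock $s=h(t)$, set

$$\delta(s)=e^{-\lambda t},\qquad a(s)=e^{-\lambda t}\varphi(t),\qquad c(s)=e^{-\lambda t}m(t),\qquad k_A=A\delta-c.\tag{1}$$

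These functions are Lipschitz on $[0,S]$, and the discounted gain is $(k_A(s)-a(s)Y_s)^+$. They determine the model, since $\lambda=-T^{-1}\log\delta(S)$ and

$$h^{-1}=-\frac{\log\delta}{\lambda},\quad \varphi=\frac a\delta\circ h,\quad m=\frac c\delta\circ h,\quad \theta=-\frac{\varphi'}{\varphi},\quad \alpha=m+\frac{m'}{\theta},\quad \sigma^2=\varphi^2h'.\tag{2}$$

To cover the Black–Scholes model as well, we consider two cases. A *schedule* $(S,k,a)$ consists of $S>0$ and Lipschitz functions $k:[0,S]\to\mathbb R$ and $a:[0,S]\to(0,\infty)$, subject to the following conditions.

- *Brownian case.* $Y$ is a Brownian motion on $I=\mathbb R$, and $a'\le-\kappa$ almost everywhere for some $\kappa>0$.
- *Geometric case.* $Y$ solves $dY_s=Y_s\,dW_s$ on $I=(0,\infty)$, $k$ is positive, and $k$ and $a$ are non-increasing.

The *Brownian coordinate* is $z=y$ in the first case and $z=\log y+s/2$ in the second. In this coordinate $Y$ is a Brownian motion. The value function of a schedule is

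$$u(s,y)=\sup_{s\le\tau\le S}\mathbb E_{s,y}\big[\ell(\tau,Y_\tau)^+\big],\qquad \ell(s,y)=k(s)-a(s)y.$$

For an OU model, $(S,k_A,a)$ is a Brownian schedule, and its value function $u_A$ satisfies

$$V_A(t,x)=e^{\lambda t}\,u_A\Big(h(t),\frac{x-m(t)}{\varphi(t)}\Big),\qquad V_A(0,\cdot)=u_A(0,\cdot).\tag{3}$$

Write $\mathcal C=\{u>\ell^+\}$ for the continuation set and $\mathcal D=\{u=\ell^+\}$ for the stopping set, which contains $\{S\}\times I$. The gain is continuous and has an integrable supremum, and $u$ is shown below to be continuous. Under these conditions, the following facts are standard (Peskir and Shiryaev, 2006, Sections 2.2 and 7.1). The first entry time into $\mathcal D$ is optimal. The process $u(s,Y_s)$ is a supermartingale, and it is a martingale until that time. Finally, in the Brownian coordinate, $u$ solves $\partial_su+\frac12\partial_{zz}u=0$ in $\mathcal C$.

For $s<S$, define the *dual value*

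$$u^*(s,p)=\inf_{y\in I}\{u(s,y)+py\},\qquad 0<p\le a(s).$$

It is the intercept of the highest line of slope $-p$ lying below $u(s,\cdot)$.

The number of sign changes of a function $f$ is denoted by $\operatorname{sc}(f)$. It is the supremum of the $n$ such that $f$ takes non-zero values of alternating sign at $n+1$ increasing points, with $\operatorname{sc}(0)=0$.

## 3 Regularity and rigidity of the value function

We begin with the properties of $u$ that are needed later. They parallel Propositions 1, 2, and 4 in Azze et al. (2022). We prove them directly because our coefficients are only measurable.

**Proposition 1 (Regularity of $u$).** *For every schedule, $u$ is continuous on $[0,S]\times I$, and the following hold for $0\le s<S$.*

*(i) $u(s,\cdot)$ is positive, convex, and tends to $0$ at $+\infty$. The function $(u-\ell)(s,\cdot)$ is non-decreasing and tends to $0$ at the left end of $I$.*

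*(ii) The section of $\mathcal C$ at time $s$ is a half-line $(\beta(s),\infty)$. In the Brownian case, $\beta$ is bounded. In the geometric case, $\beta(s)=0$ is possible.*

*(iii) In $\mathcal C$, including at $s=0$, $u$ is infinitely differentiable, and it is real-analytic in $y$.*

*(iv) $\partial_yu$ exists and is continuous on $[0,S)\times I$. It takes values in $[-a(s),0]$ and equals $-a(s)$ exactly on $\mathcal D$.*

*(v) $u^*(s,a(s))=k(s)$. Let $0<p<a(s)$. In the Brownian case, the infimum defining $u^*(s,p)$ is attained at a unique point, which lies in $(\beta(s),\infty)$. In the geometric case,*

$$p\,k(s)/a(s)<u^*(s,p)\le k(s).\tag{4}$$

*Proof.* Extend the schedule to slightly negative times, keeping its defining properties. This does not change $u$ on $[0,S]$, and it makes $0$ an interior time.

(i) and (ii). By Brownian scaling, as in Jaillet, Lamberton, and Lapeyre (1990),

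$$u(s,y)=\sup_{\rho,H}F_{\rho,H}(s,y),\qquad F_{\rho,H}(s,y)=\mathbb E\big[\mathbf 1_H\,\ell\big(s+(S-s)\rho,\,Y^{s,y}_\rho\big)\big].\tag{5}$$

Here $\rho\le1$ is a stopping time of $W$ and $H\in\mathcal F_\rho$. According to the case, $Y^{s,y}_\rho$ equals $y+\sqrt{S-s}\,W_\rho$ or $y\exp\{\sqrt{S-s}\,W_\rho-(S-s)\rho/2\}$.

The functions $F_{\rho,H}$ are equicontinuous on compact sets, and equi-Lipschitz on compact sets that avoid $s=S$. Hence $u$ is continuous, and locally Lipschitz for $s<S$. Each $F_{\rho,H}(s,\cdot)$ is affine with slope in $[-a(s),0]$. So $u(s,\cdot)$ is convex and non-increasing, and $(u-\ell)(s,\cdot)$ is non-decreasing. Stopping at $S$ shows that $u>0$, and dominated convergence gives the limit at $+\infty$. Thus the section of $\mathcal C$ is $\{y:u(s,y)>\ell(s,y)\}$, a half-line that contains $[k(s)/a(s),\infty)$.

In the geometric case, $\ell\le u\le k(s)$ gives the limit at $0$. In the Brownian case, let $L$ bound $|k|$, $|k'|$, $a$, and $|a'|$, and set

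$$\psi(y)=\frac{((y+R)^+)^2}{R},\qquad f(s,y)=L(1+S-s)\psi(y),$$

where $R\ge\max\{8,\,1+S,\,4L/\kappa,\,2L/a(S)\}$. For $y\le-R/2$ we have $\ell\ge0$, and for $y\ge-R/2$ we have $\psi(y)\ge R/4+y^+$. Considering these two ranges separately, we find that $\ell+f\ge\ell^+$ and that, almost everywhere on $[0,S]\times\mathbb R$,

$$\big(\partial_s+\tfrac12\partial_{yy}\big)(\ell+f)\le 2L+|a'(s)|\,y-L\psi(y)\le0.$$

By Itô's formula, $(\ell+f)(s,Y_s)$ is a supermartingale. Hence $u\le\ell+f$, so $u=\ell$ for $y\le-R$.

(iii) Solutions of the heat equation are smooth, and analytic in the space variable.

(iv) Suppose that $u(s,\cdot)$ has a corner at $y$. Then $u(s,y')\ge u(s,y)+C_1(y'-y)+C_2|y'-y|$ for all $y'$, with $C_2>0$. The supermartingale property gives

$$u(s-\varepsilon,y)-u(s,y)\ge C_2\,\mathbb E_{s-\varepsilon,y}|Y_s-y|.$$

The right-hand side is of order $\sqrt\varepsilon$, which contradicts the Lipschitz continuity. So $u(s,\cdot)$ is differentiable. The derivative is jointly continuous, because convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their derivatives.

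On $(\beta(s),\infty)$, the function $u(s,\cdot)$ is analytic, positive, and tends to $0$. It is therefore affine on no interval, and so it is strictly convex. Thus $\partial_yu>-a(s)$ in $\mathcal C$. On $\mathcal D$, the function $u-\ell$ is minimal, so $\partial_yu=-a(s)$.

(v) The first identity follows from (i). In the Brownian case, $-\partial_yu(s,\cdot)$ decreases strictly from $a(s)$ to $0$ on $[\beta(s),\infty)$, which gives the unique minimizer.

In the geometric case, $u(s,y)+py$ extends continuously to $y=0$ with value $k(s)$, and it attains its minimum on $[0,\infty)$. Moreover,

$$u(s,y)+py\ge\ell(s,y)^++py\ge p\,k(s)/a(s).$$

The second inequality is strict unless $y=k(s)/a(s)$, and at that point the first one is strict. This proves (4). ∎

The next proposition shows that the value at one date determines the dual value at all later dates. Subscripts distinguish the objects associated with different schedules, and we write $\bar\beta=\beta_1\vee\beta_2$.

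**Proposition 2 (Rigidity).** *Take two schedules of the same case. Suppose that $u_1(0,\cdot)=u_2(0,\cdot)$ on a non-empty open subinterval of $(\bar\beta(0),\infty)$. Then $S_1=S_2=:S$ and*

$$u_1^*(s,p)=u_2^*(s,p)\qquad\text{for } 0\le s<S,\quad 0<p\le a_1(s)\wedge a_2(s).\tag{6}$$

*In particular, for $s<S$, $a_1(s)=a_2(s)$ implies $k_1(s)=k_2(s)$.*

*Proof.* By analyticity, $u_1(0,\cdot)=u_2(0,\cdot)$ on all of $(\bar\beta(0),\infty)$. Let $\hat u_i(s,z)$ denote $u_i$ in the Brownian coordinate, extended by $0$ for $s>S_i$. Choose $R$ such that $\ell_1$ and $\ell_2$ are negative whenever $z\ge R$. The function $g_i(s)=\hat u_i(s,R)$ is bounded and continuous, and it is positive exactly on $[0,S_i)$.

A path started above $R$ stays in $\mathcal C_i$ until it reaches the level $R$ or the time $S_i$. In the latter event the value is $0$. The martingale property and the density of the Brownian hitting time give, for $\xi>0$,

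$$\hat u_i(s,R+\xi)=\int_0^\infty g_i(s+v)\,\frac{\xi}{\sqrt{2\pi v^3}}\,e^{-\xi^2/(2v)}\,dv.\tag{7}$$

Take $s=0$ and substitute $\omega=1/(2v)$ to get

$$\frac{\hat u_i(0,R+\xi)}{\xi}=\int_0^\infty e^{-\xi^2\omega}\,g_i\Big(\frac1{2\omega}\Big)\frac{d\omega}{\sqrt{\pi\omega}}.\tag{8}$$

The Laplace transform is injective, so $g_1=g_2$, and therefore $S_1=S_2$. By (7), $\hat u_1=\hat u_2$ for $z>R$. By analyticity, $u_1(s,\cdot)=u_2(s,\cdot)$ on $(\bar\beta(s),\infty)$ for every $s<S$.

If this half-line is all of $I$, then (6) is immediate. Otherwise, say $\bar\beta(s)=\beta_1(s)\in I$. By Proposition 1(iv), both functions have slope $-a_1(s)$ at $\bar\beta(s)$. For $p\le a_1(s)$, both convex functions $u_i(s,y)+py$ are then non-increasing to the left of $\bar\beta(s)$. Their infima can thus be taken over $[\bar\beta(s),\infty)$, where the functions agree. ∎

At $p=a(s)$, the dual value of an OU put equals $k_A(s)$, which is affine in the strike. We now prove that this fails at every smaller $p$.

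**Proposition 3 (Strict convexity in the strike).** *For an OU model, $0\le s<S$, and $0<p<a(s)$, the function $A\mapsto u_A^*(s,p)$ is strictly convex.*

*Proof.* Take $A_0\ne A_1$ and $\nu\in(0,1)$. For $j=0,1$, let $y_j$ be the minimizer in $u^*_{A_j}(s,p)$. Put $A_\nu=(1-\nu)A_0+\nu A_1$ and $y_\nu=(1-\nu)y_0+\nu y_1$. For $j\in\{0,\nu,1\}$, consider the schedule $(S,k_j,a)$ with $k_j=k_{A_j}-y_ja$. Its value function is $u_j(\cdot,y)=u_{A_j}(\cdot,y+y_j)$.

Since $\ell_\nu=(1-\nu)\ell_0+\nu\ell_1$, the convexity of the positive part gives

$$w:=(1-\nu)u_0+\nu u_1-u_\nu\ge0.$$

Also, $u^*_{A_\nu}(s,p)\le u_\nu(s,0)+py_\nu$, and so

$$(1-\nu)u^*_{A_0}(s,p)+\nu u^*_{A_1}(s,p)-u^*_{A_\nu}(s,p)\ge w(s,0).$$

It suffices to rule out $w(s,0)=0$. Suppose that it holds.

The point $(s,0)$ lies in $\mathcal C_0\cap\mathcal C_1$ by Proposition 1(v). Then $u_\nu(s,0)>\ell_\nu(s,0)$, so it also lies in $\mathcal C_\nu$. Hence $w$ is a non-negative solution of $\partial_sw+\frac12\partial_{yy}w=0$ near $(s,0)$. By the strong maximum principle, $w$ vanishes on a rectangle $[s,s+\varepsilon]\times[-\varepsilon,\varepsilon]$.

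Fix $|y|<\varepsilon$. Let $\tau$ be optimal for $u_\nu(s,y)$, and put $Z_j=\ell_j(\tau,Y_\tau)$. Then

$$u_\nu(s,y)=\mathbb E_{s,y}[Z_\nu^+]\le(1-\nu)\mathbb E_{s,y}[Z_0^+]+\nu\,\mathbb E_{s,y}[Z_1^+]\le(1-\nu)u_0(s,y)+\nu u_1(s,y).$$

Both inequalities must be equalities. The first gives $Z_0Z_1\ge0$ almost surely, so that $Z_j^+=Z_j\mathbf 1_H$ for $j=0,1$, where $H=\{Z_\nu>0\}$. The second then shows that a single pair $(\rho,H)$ attains the supremum in (5) for both $u_0(s,y)$ and $u_1(s,y)$.

The two corresponding affine functions are tangent to $u_0(s,\cdot)$ and $u_1(s,\cdot)$ at $y$. Their slope does not involve $k_j$, and so

$$\partial_yu_0(s,y)=-\mathbb E_{s,y}[a(\tau)\mathbf 1_H]=\partial_yu_1(s,y),\qquad |y|<\varepsilon.$$

By analyticity, $(u_0-u_1)(s,\cdot)$ is constant on the common continuation half-line. The limit at $+\infty$ shows that the constant is $0$. Proposition 2, with the time origin moved to $s$, gives $k_0=k_1$ on $[s,S)$. By (1), this means that

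$$A_1-A_0=(y_1-y_0)\,\varphi(t)\qquad\text{for all } t\in[h^{-1}(s),T).$$

This is impossible, because $A_1\ne A_0$ and $\varphi$ is strictly decreasing. ∎

To deal with finitely many prices, we need to count the points where two value functions meet. Set $G_i(s,y)=\ell_i(s,y)^+$ for $s\le S_i$, and $G_i(s,y)=0$ for $s>S_i$. We call two schedules of the same case *comparable* if, at each time $s$, the function $(G_1-G_2)(s,\cdot)$ does not change sign. Its sign is denoted by $\chi(s)\in\{-1,0,1\}$, where $0$ means that it vanishes identically.

**Proposition 4 (Rule of signs).** *For comparable schedules, the function $(u_1-u_2)(0,\cdot)$ either vanishes identically on $(\bar\beta(0),\infty)$ or has at most $\operatorname{sc}(\chi)$ zeros there, counted with multiplicity.*

*Proof.* Put $S=S_1\wedge S_2$ and $w=u_1-u_2$ on $[0,S]\times I$. We first show that

$$\operatorname{sc}(w(s,\cdot))\le\operatorname{sc}(\chi)\qquad\text{for every } s<S.\tag{9}$$

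Let $w(s,\cdot)$ alternate in sign at $y_0<\dots<y_n$. We attach to each $y_j$ a path along which $w$ keeps its sign.

Suppose that $w(s,y_j)>0$. Start $Y$ at $(s,y_j)$. Let $\tau$ be the minimum of $S$ and the first entry time into $\mathcal D_1$, and let $\zeta$ be the first time at which $w$ vanishes along the path. Until $\tau$, $u_1$ is a martingale and $u_2$ is a supermartingale along $Y$. Therefore

$$0<w(s,y_j)\le\mathbb E_{s,y_j}\big[w(\tau\wedge\zeta,Y_{\tau\wedge\zeta})\big],$$

and $\tau<\zeta$ with positive probability. Hence there is a continuous path $\gamma_j:[s,s_j]\to I$, starting at $y_j$, along which $w>0$. We call it *regular* if it ends in $\mathcal D_1$. Otherwise $s_j=S_2<S_1$, and we call it *exceptional*.

At the endpoint $(s_j,y)$ of a regular path, $\ell_1=u_1>u_2\ge G_2$. Thus $\chi(s_j)=1$, and $\ell_1\ge\ell_2$ to the left of $y$. The concave function $(\ell_1-u_2)(s_j,\cdot)$ is positive at $y$. Its lower limit at the left end of $I$ is non-negative, since $u_2-\ell_2\to0$ there. By concavity, it is positive to the left of $y$. As $w\ge\ell_1-u_2$, we conclude that

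$$w(s_j,y')>0\qquad\text{for all } y'\le\gamma_j(s_j).\tag{10}$$

If $w(s,y_j)<0$, we make the same construction with the two schedules interchanged.

Consecutive paths carry opposite signs of $w$, so $\gamma_{j-1}<\gamma_j$ while both are defined. If $\gamma_j$ is regular, (10) therefore forces $s_{j-1}<s_j$.

All exceptional paths carry the same sign, namely that of $S_1-S_2$. If $\gamma_{j-1}$ were exceptional, $\gamma_j$ would be regular, giving $S=s_{j-1}<s_j\le S$. So only $\gamma_n$ can be exceptional. In that event, replace $s_n$ by $S_1\vee S_2$, where $\chi$ has the sign of $S_1-S_2$. In all cases $\chi$ alternates in sign at $s_0<\dots<s_n$, which proves (9).

We finish with Sturm's argument for multiple zeros. Write $\hat w$ for $w$ in the Brownian coordinate. If $w(0,\cdot)$ does not vanish identically on $(\bar\beta(0),\infty)$, its zeros there have finite order. Suppose that $\hat w(0,z)\sim C(z-z_0)^\mu$ at such a zero, with $C\ne0$. Taylor's formula and the identities $\partial_s^j\hat w=(-\frac12)^j\partial_z^{2j}\hat w$ give

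$$\lim_{s\downarrow0}s^{-\mu/2}\,\hat w(s,z_0+\sqrt s\,\xi)=C\sum_{0\le j\le\mu/2}\frac{\mu!\,(-1/2)^j}{j!\,(\mu-2j)!}\,\xi^{\mu-2j}.$$

The sum is the Hermite polynomial of degree $\mu$, which has $\mu$ simple real roots. So, for small $s>0$, $\hat w(s,\cdot)$ changes sign at least $\mu$ times within a distance $O(\sqrt s)$ of $z_0$. Adding over any finite set of zeros and using (9) completes the proof. ∎

Two technical lemmas remain. The first converts observations along a path into information at a single date.

**Lemma 1 (Observation along a path).** *Let $V_A$ and $\widetilde V_A$ be the prices in two OU models. Let $x:[0,\varepsilon]\to\mathbb R$ be continuous and not Lipschitz on any subinterval, with $V_A(0,x(0))>(A-x(0))^+$. If $V_A(t,x(t))=\widetilde V_A(t,x(t))$ on $[0,\varepsilon]$, then $V_A(0,\cdot)=\widetilde V_A(0,\cdot)$ near $x(0)$.*

*Proof.* After shrinking $\varepsilon$, the graph of $x$ lies in a closed rectangle contained in both continuation sets. By (3) and Proposition 1(iii), each $f_n=\partial_x^n(V_A-\widetilde V_A)$ is Lipschitz on that rectangle.

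Suppose that $f_n$ vanishes on the graph and that $f_{n+1}(t_0,x(t_0))\ne0$. Then there are $C_1,C_2>0$ such that, for $t,t'$ near $t_0$,

$$C_1|x(t)-x(t')|\le|f_n(t,x(t))-f_n(t,x(t'))|=|f_n(t',x(t'))-f_n(t,x(t'))|\le C_2|t-t'|.$$

This contradicts the assumption on $x$. By induction, every $f_n$ vanishes on the graph, and in particular at $(0,x(0))$. Analyticity gives the claim. ∎

The second lemma controls the time derivative near the boundary. As in the proof of Proposition 3 in Azze et al. (2022), the key is that the space derivative of $u-\ell$ bounds the expected waiting time.

**Lemma 2 (Smooth fit in time).** *Take a Brownian schedule with $k,a\in C^1$, and put $U=u-\ell$. Let $(s_n,y_n)\in\mathcal C$ stay in a compact subset of $(0,S)\times\mathbb R$. If $\partial_yU(s_n,y_n)\to0$, then $\partial_sU(s_n,y_n)\to0$.*

*Proof.* Let $(\rho,H)$ attain the supremum in (5) at $(s,y)\in\mathcal C$, and write $\tau=s+(S-s)\rho$. The function $F_{\rho,H}$ is $C^1$ and touches $u$ from below at $(s,y)$, so their gradients agree there. Thus

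$$\partial_yU(s,y)=a(s)-\mathbb E[\mathbf 1_Ha(\tau)]\ge\kappa(S-s)\,\mathbb E[\rho]+a(S)\,\mathbb P(H^c)$$

and

$$\partial_su(s,y)=\mathbb E\Big[\mathbf 1_H\Big\{(1-\rho)\big(k'(\tau)-a'(\tau)(y+\sqrt{S-s}\,W_\rho)\big)+\frac{a(\tau)W_\rho}{2\sqrt{S-s}}\Big\}\Big].$$

Along the sequence, the first relation gives $\mathbb P(H)\to1$ and $\mathbb E[W_\rho^2]=\mathbb E[\rho]\to0$. Since $k'$ and $a'$ are uniformly continuous, the second gives $\partial_su(s_n,y_n)-k'(s_n)+a'(s_n)y_n\to0$. ∎

## 4 The identification of the Ornstein–Uhlenbeck model

We can now prove the main result. Tildes denote the objects of a second model with the same maturity.

**Theorem 1 (Three puts determine the model).** *Take two OU models, strikes $A_1<A_2<A_3$, and a point $x_0$ such that $V_{A_j}(0,x_0)>(A_j-x_0)^+$ for $j=1,2,3$. Suppose that $V_{A_j}=\widetilde V_{A_j}$, for $j=1,2,3$, on one of the following sets:*

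*(a) $\{0\}\times J$, where $J$ accumulates at $x_0$;*

*(b) the graph of a continuous path $x:[0,\varepsilon]\to\mathbb R$, with $0<\varepsilon\le T$, that starts at $x_0$ and is not Lipschitz on any subinterval.*

*Then $\lambda=\tilde\lambda$, and $(\theta,\alpha,\sigma)=(\tilde\theta,\tilde\alpha,\tilde\sigma)$ almost everywhere on $[0,T]$.*

*If the models are known to share $\lambda$, $\theta$, and $\sigma$, the same hypothesis for a single strike implies that $\alpha=\tilde\alpha$.*

The condition on $x_0$ holds whenever $x_0\ge A_3$. Almost every path of $X$ satisfies the condition in (b), under the valuation measure or any equivalent one, because its quadratic variation is strictly increasing.

*Proof.* The functions $u_{A_j}(0,\cdot)$ and $\tilde u_{A_j}(0,\cdot)$ agree at $x_0$, so $(0,x_0)$ belongs to both continuation sets. They also agree near $x_0$, by the identity theorem in case (a) and by Lemma 1 in case (b). Proposition 2 gives $S=\widetilde S$, and (6) holds for each strike.

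Write $A_2=(1-\nu)A_1+\nu A_3$, and define

$$B(s,p)=(1-\nu)\,u^*_{A_1}(s,p)+\nu\,u^*_{A_3}(s,p)-u^*_{A_2}(s,p).$$

By Proposition 3, $B(s,p)>0$ for $0<p<a(s)$. By Proposition 1(v), and since $k_A$ is affine in $A$, we have $B(s,a(s))=0$. Hence

$$a(s)=\min\{p>0:B(s,p)=0\},\qquad 0\le s<S,\tag{11}$$

and the same holds in the second model. By (6), $B(s,\cdot)$ and $\widetilde B(s,\cdot)$ agree at $p=a(s)\wedge\tilde a(s)$. One of them vanishes there, so both do, and $a(s)=\tilde a(s)$.

Proposition 2 now gives $A_j\delta-c=A_j\tilde\delta-\tilde c$ for each $j$. Thus $\delta=\tilde\delta$ and $c=\tilde c$ on $[0,S)$, and at $S$ by continuity. The models coincide by (2).

For the last statement, $a=\tilde a$ and $\delta=\tilde\delta$ hold by assumption, so one strike gives $c=\tilde c$. ∎

**Remark 1 (Reconstruction).** The proof is constructive. Inverting (8) and using (7) yields $S$ and each $u_{A_j}(s,\cdot)$ on a half-line. Analytic continuation to the left gives $B(s,p)$ for increasing values of $p$, until the first zero (11) is reached. The dual values at that zero give $\delta$ and $c$, and (2) returns the coefficients.

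**Remark 2 (The roles of early exercise and mean reversion).** Consider all European options of maturity $T$, observed during $[0,\varepsilon]$. Their prices depend on the coefficients after time $\varepsilon$ only through three numbers: the slope and intercept of $x\mapsto\mathbb E_{\varepsilon,x}[X_T]$, and the conditional variance of $X_T$. So early exercise is essential in Theorem 1. Mean reversion is what makes different strikes informative. If $\theta\equiv0$, then $V_A(t,x)$ depends on $(A,x)$ only through $A-x$, and Proposition 3 fails.

The third option cannot be dropped, even for a model with constant coefficients.

**Theorem 2 (Two puts do not determine the model).** *Take an OU model with continuous coefficients, strikes $A_1\ne A_2$, and dates $0<t_1<t_2<T$. There are other OU models, with the same $\lambda$ and with continuous coefficients arbitrarily close to the given ones in the supremum norm, such that*

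$$\widetilde V_{A_j}=V_{A_j}\quad\text{on }([0,t_1]\cup[t_2,T])\times\mathbb R,\qquad j=1,2.$$

*More precisely, let $s_i=h(t_i)$, and let $\eta\in C^1([0,S])$ be positive on $(s_1,s_2)$ and zero elsewhere. For every small enough $\varepsilon>0$, there is such a model with $\tilde a=a-\varepsilon\eta$.*

*Proof.* We replace each payoff by another tangent to the same value function. Let $\varepsilon\eta\le a(S)/2$, and define

$$\tilde k_j(s)=u^*_{A_j}(s,\tilde a(s))\quad\text{for } s<S,\qquad \tilde k_j(S)=k_{A_j}(S).$$

By Proposition 1(v), $\tilde k_j=k_{A_j}$ outside $(s_1,s_2)$.

We first check that these functions come from an OU model. Fix $j$, and write $u=u_{A_j}$ and $U=u-\ell$. On $(s_1,s_2)$,

$$\Delta(s):=\tilde k_j(s)-k_{A_j}(s)=\min_y\{U(s,y)-\varepsilon\eta(s)y\}.$$

The unique minimizer $y_\varepsilon(s)$ lies above $\beta(s)$ and satisfies $\partial_yU(s,y_\varepsilon(s))=\varepsilon\eta(s)$. At that point $\partial_yu\le-a(S)/2$, so convexity and $u\ge0$ give $y_\varepsilon(s)\le2u(s,0)/a(S)$. Thus $y_\varepsilon$ is bounded, uniformly in $s$ and $\varepsilon$. Being the unique minimizer, it is also continuous in $s$.

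Since $U\ge0$ and $U(s,\beta(s))=0$, we have $|\Delta|\le C\varepsilon\eta$. The envelope theorem gives

$$\Delta'(s)=\partial_sU(s,y_\varepsilon(s))-\varepsilon\eta'(s)\,y_\varepsilon(s).$$

By Lemma 2, $\Delta'$ tends to $0$ at both ends of $(s_1,s_2)$, and it tends to $0$ uniformly as $\varepsilon\to0$. Hence $\tilde k_j\in C^1([0,S])$, and $\tilde k_j\to k_{A_j}$ in $C^1$.

Define $\tilde\delta$ and $\tilde c$ by the two linear equations $A_j\tilde\delta-\tilde c=\tilde k_j$. The triple $(\tilde\delta,\tilde a,\tilde c)$ equals $(\delta,a,c)$ outside $(s_1,s_2)$ and converges to it in $C^1$. For small $\varepsilon$, the functions $\tilde\delta$ and $\tilde a/\tilde\delta$ are therefore positive with strictly negative derivatives. Then (2) defines an OU model on $[0,T]$ whose functions (1) are $(\tilde\delta,\tilde a,\tilde c)$. Its coefficients are continuous and converge uniformly to the given ones. It differs from the given model because $\tilde a\ne a$. Moreover, $(\tilde h,\tilde\varphi,\tilde m)=(h,\varphi,m)$ outside $(t_1,t_2)$.

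By (3), it remains to show that $\tilde u(s,\cdot)=u(s,\cdot)$ for $s\notin(s_1,s_2)$. For $s\ge s_2$ the two stopping problems are identical, so let $s\le s_1$. By the definition of $u^*$, we have $\tilde\ell^+\le u$ everywhere. The supermartingale property then gives $\tilde u\le u$.

For the converse, start $Y$ at $(s,y)$ and set

$$\tau=\inf\{v\in[s,S):-\partial_yu(v,Y_v)\ge\tilde a(v)\}\wedge S.$$

Before $\tau$ we have $-\partial_yu<\tilde a\le a$, so the path is in $\mathcal C$. At the start, $-\partial_yu\le a(s)=\tilde a(s)$. By continuity, $-\partial_yu(\tau,Y_\tau)=\tilde a(\tau)$ on $\{\tau<S\}$. On this event, $Y_\tau$ attains the infimum defining $u^*(\tau,\tilde a(\tau))$, which means that $u(\tau,Y_\tau)=\tilde\ell(\tau,Y_\tau)$. At time $S$ we have $u=\ell^+=\tilde\ell^+$. Therefore

$$u(s,y)=\mathbb E_{s,y}[u(\tau,Y_\tau)]=\mathbb E_{s,y}[\tilde\ell(\tau,Y_\tau)^+]\le\tilde u(s,y).\qquad∎$$

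## 5 The Black–Scholes model and finite sets of prices

In the Black–Scholes model, varying the strike is equivalent to varying the spot. Quotes at one date can then replace observations over time. Let

$$dX_t=(r(t)-q(t))X_t\,dt+\sigma(t)X_t\,dW_t,\qquad X_0=x_0>0.$$

Throughout this section, a *Black–Scholes model* has bounded Borel coefficients with $\inf r>0$, $q\ge0$, and $\inf\sigma>0$. Denote by $P(K)$ and $C(K)$ the prices at time $0$ of the American put and call with strike $K>0$ and maturity $T$, discounted at the rate $r$. For this model, set

$$h(t)=\int_0^t\sigma^2,\qquad S=h(T),\qquad \delta(h(t))=e^{-\int_0^tr},\qquad a(h(t))=e^{-\int_0^tq}.$$

In the clock $s=h(t)$, the discounted asset is $x_0a(s)Y_s$, with $Y$ as in the geometric case and $Y_0=1$. Let $u^P$ and $u^C$ be the value functions of the geometric schedules $(S,\delta,a)$ and $(S,a,\delta)$. Then

$$P(K)=K\,u^P(0,x_0/K),\qquad C(K)=x_0\,u^C(0,K/x_0).\tag{12}$$

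The second identity is the usual put–call symmetry (Schroder, 1999). It holds because, under the measure $Y_S\,d\mathbb P$, the process $1/Y$ has the original law of $Y$.

**Theorem 3 (One maturity determines two term structures).** *Take two Black–Scholes models with the same $r$ and $x_0$. Suppose that $P_1(K)=P_2(K)>(K-x_0)^+$ on a non-empty open interval of strikes, and that $C_1(K)=C_2(K)>(x_0-K)^+$ on a possibly different one. Then $\sigma_1=\sigma_2$ and $q_1=q_2$ almost everywhere on $[0,T]$.*

*Proof.* By (12), Proposition 2 applies to the puts and to the calls. In particular, $S_1=S_2=S$. Fix $s<S$, omit it from the notation, and suppose that $a_1<a_2$.

For the puts, Proposition 1(v) and (6) give $\delta_1=(u_1^P)^*(a_1)=(u_2^P)^*(a_1)$. By (4),

$$a_1\delta_2/a_2<\delta_1\le\delta_2.$$

Since $\delta_1\le\delta_2$, we can apply (6) to the calls at $p=\delta_1$. Using Proposition 1(v) again,

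$$a_1=(u_1^C)^*(\delta_1)=(u_2^C)^*(\delta_1)\ge\delta_1a_2/\delta_2>a_1.$$

This is a contradiction. By symmetry, $a_1=a_2$ on $[0,S)$, and Proposition 2 then gives $\delta_1=\delta_2$. The function $t\mapsto e^{-\int_0^tr}$ is strictly decreasing and common to both models, so $h_1=h_2$. The conclusion follows by differentiating $h_i$ and $a_i\circ h_i$. ∎

When only one function is unknown, the rule of signs bounds the number of prices that two models can share.

**Theorem 4 (Crossings of American prices).**

*(a) Take two Black–Scholes models with the same $x_0$, $r$, and $q$, where $q\le r$, and with different volatilities. Then*

$$\#\big\{K:P_1(K)=P_2(K)>(K-x_0)^+\big\}\le\operatorname{sc}\Big(t\mapsto\int_0^t(\sigma_1^2-\sigma_2^2)\Big).$$

*(b) Take two OU models with the same $\lambda$, $\theta$, and $\sigma$, and with different pulling levels. For every strike $A$,*

$$\#\big\{x:V_A(0,x)=\widetilde V_A(0,x)>(A-x)^+\big\}\le\operatorname{sc}\Big(t\mapsto\int_0^t\frac\theta\varphi\,(\alpha-\tilde\alpha)\Big).$$

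*Proof.* (a) Let $t_i(s)=h_i^{-1}(s)$ for $s\le S_i$, and $t_i(s)=\infty$ for $s>S_i$. The gains of the put schedules are $G_i(s,y)=\Gamma(t_i(s),y)$, where

$$\Gamma(t,y)=e^{-\int_0^tq}\Big(e^{-\int_0^t(r-q)}-y\Big)^+,\qquad\Gamma(\infty,y)=0.$$

Since $0\le q\le r$, the function $\Gamma$ is non-increasing in $t$. So the schedules are comparable.

If $\chi(s)=1$, then $t_1(s)<t_2(s)$, and hence $h_1-h_2$ is positive at the date $t_1(s)\wedge t_2(s)$. Likewise, it is negative at that date if $\chi(s)=-1$. This date is a strictly increasing function of $s\in[0,S_1\vee S_2]$. Therefore $\operatorname{sc}(\chi)\le\operatorname{sc}(h_1-h_2)$.

By (12) and Proposition 4, it remains to exclude that $u_1^P(0,\cdot)$ and $u_2^P(0,\cdot)$ agree on their whole common continuation half-line. If they did, Proposition 2 would give $S_1=S_2=S$. Since $h_1\ne h_2$, we may then assume that $t_1(s)>t_2(s)$ for some $s<S$. At this $s$,

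$$\delta_1<\delta_2,\qquad a_1\le a_2,\qquad \delta_1/a_1\le\delta_2/a_2.$$

By (6), $\delta_1=(u_2^P)^*(s,a_1)$. The right-hand side equals $\delta_2$ if $a_1=a_2$. By (4), it exceeds $a_1\delta_2/a_2$ if $a_1<a_2$. Both alternatives contradict the last display.

(b) The two schedules share $S$ and $a$, so they are comparable. At $s=h(t)$, $\chi(s)$ is the sign of $\tilde m(t)-m(t)$, which is opposite to that of the stated integral. Since $k_A\ne\tilde k_A$, Proposition 2 excludes agreement on the whole common continuation half-line. Proposition 4 gives the bound. ∎

**Corollary 1 (Uniqueness of the implied term structure).** *In the setting of Theorem 4(a), consider puts of maturity $T$ with distinct strikes, each priced above its intrinsic value.*

*(i) Among volatilities that are constant on each interval of a given partition of $[0,T]$ into $n$ intervals, any $n$ such prices determine the volatility.*

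*(ii) Among step volatilities with at most $n$ steps and unknown switching dates, any $2n-1$ such prices determine the volatility.*

*Neither number can be lowered. In the setting of Theorem 4(b), the same statements hold for the pulling level, with distinct spots in place of distinct strikes.*

*Proof.* Suppose that a function $f$ does not change sign within any of $N$ intervals that partition $[0,T]$. We claim that $\operatorname{sc}(t\mapsto\int_0^tf)\le N-1$. Indeed, if the integral alternates in sign at $t_0<\dots<t_M$, then so do the integrals of $f$ over $[0,t_0],[t_0,t_1],\dots,[t_{M-1},t_M]$. Hence $f$ alternates in sign at $M+1$ points, and $M+1\le N$.

This applies to the integrands in Theorem 4, with $N=n$ in (i) and $N\le2n-1$ in (ii). Two different models thus share at most $n-1$ prices in (i), and at most $2n-2$ in (ii).

For sharpness, note that the two classes contain families parametrized injectively by open subsets of $\mathbb R^n$ and $\mathbb R^{2n-1}$. The process $X$ depends continuously on these parameters in the norm $\mathbb E[\sup_t|\cdot|]$. The payoff is Lipschitz, so the prices are continuous too. By invariance of domain, a continuous map from an open subset of $\mathbb R^d$ into a space of lower dimension is not injective. ∎

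## 6 Concluding remarks

In the OU models of Section 2, three unexercised American puts of one maturity contain the whole model up to that maturity. In particular, they determine the exercise boundary for every other strike and every earlier maturity. When the coefficients are continuous, two puts leave a function undetermined. In the Black–Scholes models of Section 5, quotes of one maturity at one date contain term structures that European options reveal only across maturities.

These are uniqueness results for exact prices, and we have proved no stability estimate. The reconstruction in Remark 1 involves a Laplace inversion and an analytic continuation, so it should be expected to be severely ill-conditioned. Quantifying the effect of noise, in particular as $n$ grows in Corollary 1, remains open.

Theorem 1 also relies on variation in the spot, which the motion of the underlying supplies. We do not know whether, in the OU model, the prices for all strikes at one spot and one date determine even the pulling level.
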